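# When firing rates predict the stability of spiking networks with slow synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking network with slow synapses follows a firing-rate equation for finite slow times, and that equation is commonly used to decide stability. We examine this practice for finite networks of smooth limit-cycle neurons that keep firing, with synapses that rise instantaneously. Along rate trajectories of any amplitude, nearby solutions separate according to the linearized rate equation modified by a Laplacian term. For incommensurate firing rates this term vanishes, and linearly unstable rate equilibria repel almost every solution. For commensurate rates it can survive however slow the synapses are. With one exponential synapse per neuron, every commensurate equilibrium carries a stable periodic orbit for suitable neurons with the same frequency-input curves, unless the rate vector is itself a non-decaying eigenvector. Identical inhibitory neurons have stable synchrony at every gain, on every strongly connected network with equal total inputs, if their phase response at the spike is at most half its mean. The constant one half is sharp. We also bound the synchronization rate of a population on an arbitrary mean-field attractor, provided it does not resonate with the other neurons. Finally, we give two theta neurons with randomly switching inputs whose rate equation leaves its symmetric equilibrium infinitely often, while the spiking network is almost surely captured there from every initial state.

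## 1 Lead Paragraph

A slow synapse averages over many spikes, so it is natural to expect that only firing rates matter. A synapse that rises quickly, however, also records when each spike arrived. If the rates of two neurons are unrelated, this information averages out. If they are equal, or in a rational ratio, it acts on the same timescale as the rates and can cancel an instability that the rate model predicts. This paper derives equations that contain both effects and proves that they control the spiking network.

## 2 Introduction

Averaging reduces a network of spiking neurons with slow synapses to a rate model [1]. Near a fixed point of that model, strong slow coupling acts like weak fast coupling, which permits a phase reduction [2, 3]. Park and Ermentrout [4] proposed using this to predict synchrony from the mean field. Their formal reduction treats the mean field as an external input and keeps it within $O(\varepsilon)$ of a fixed point with equal rates. They name general synaptic weights as a next step.

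We allow arbitrary amplitudes, rates and weights. In this setting the mean field cannot always be treated as external, because spike timing can change its stability. We consider

$$
\frac{dx_i}{dt}=F_i(x_i,s)+\varepsilon G_i(x_i,s),\qquad 
\frac{ds}{dt}=\varepsilon f(s)+\varepsilon\sum_{j=1}^N b_j\sum_k\delta(t-t_{j,k}).\tag{1}
$$

Here $x_i$, $i=1,\dots,N$, lies in a Euclidean space or on a circle, $s\in\mathbb R^M$, and $t_{j,k}$ is the $k$th spike time of neuron $j$. We write $B=(b_1,\dots,b_N)$. The model of [4] has $M=2$. A weighted network with one exponential synapse per neuron has $f(s)=-s$ and $B=\mathrm{Id}$. Our assumptions are the following.

- The functions $F_i,G_i,f$ are smooth, and $0<\varepsilon\ll1$. The slow time is $\tau=\varepsilon t$, and a prime on a function of time denotes $d/d\tau$.
- For $s$ in an open set $\mathcal D$, the field $F_i(\cdot,s)$ has a limit cycle $\Phi_i(\theta,s)$, $\theta\in\mathbb R/\mathbb Z$, depending smoothly on $s$. Its frequency is $\omega_i(s)>0$, and its nontrivial Floquet multipliers lie inside the unit circle.
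- A spike is a crossing of a fixed smooth hypersurface $\Sigma_i$. The cycle meets $\Sigma_i$ once per period, transversally, at $\theta=0$.
- Solutions start in a thin tube around the cycles, and $s$ ranges over a compact subset of $\mathcal D$.

Constants, including the allowed size of $\varepsilon$, may depend on the network. They never depend on $\varepsilon$. The rate equation is

$$
\bar s'=R(\bar s):=f(\bar s)+B\,\omega(\bar s).\tag{2}
$$

Our goal is to determine when the stability predictions of (2) hold for (1), and what replaces them otherwise.

The derivation has two parts. We first obtain phase equations along a solution of (2), including the feedback of the phases on the synapses (Theorem 1). We then estimate the separation of two nearby solutions with a small *relative* error (Theorem 2). This estimate can be iterated indefinitely, and it yields the infinite-time statements of Section 4.

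## 3 Derivation of the Phase Model

### 3.1 Phase Coordinates

Near each cycle there is an asymptotic phase $\Theta_i(x,s)$, jointly smooth in $(x,s)$, with $\Theta_i(\Phi_i(\theta,s),s)=\theta$ and $\nabla_x\Theta_i\cdot F_i=\omega_i$ [5]. Put

$$\theta_i=\Theta_i(x_i,s),\qquad y_i=x_i-\Phi_i(\theta_i,s).$$

On the cycle, define the phase response curve $Z_i=\nabla_x\Theta_i$ and the following functions of $(\theta,s)$:

$$a_i=\partial_s\Theta_i,\qquad g_i=Z_i^T\partial_sF_i,\qquad \gamma_i=Z_i\cdot G_i .$$

Gradients in $s$ are row vectors, and $\langle\cdot\rangle$ denotes the average over $\theta$. Differentiating $\nabla_x\Theta_i\cdot F_i=\omega_i$ in $s$ gives

$$\omega_i\,\partial_\theta a_i+g_i=\nabla\omega_i .\tag{3}$$

In particular, $\langle g_i\rangle=\nabla\omega_i$. Appendix A shows that, for some $\kappa>0$,

$$|y(t)|\le C\big(e^{-\kappa t}|y(0)|+\varepsilon\big).\tag{4}$$

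Lift $\theta_j$ to $\mathbb R$, and let $n_j$ be the right-continuous spike count. We normalize it so that $\theta_j=n_j+O(|y_j|)$ at the spikes of $j$. On the slow time axis, set

$$\nu_j=\varepsilon\sum_k\delta_{\varepsilon t_{j,k}},\qquad d\nu=d\tau+\sum_jd\nu_j .$$

Interspike intervals are bounded below, so an interval of length $h$ has $\nu$-measure $O(h+\varepsilon)$. By (4), $\int_0^L|y|\,d\nu=O(\varepsilon)$ for fixed $L$. Evaluating integrands at left limits, we have

$$d\theta_i=\varepsilon^{-1}\omega_i(s)\,d\tau+(a_if+\gamma_i)\,d\tau+\sum_ja_ib_j\,d\nu_j+O(\varepsilon+|y|)\,d\nu .\tag{5}$$

### 3.2 Averaging

Fix a solution $\bar s:[0,L]\to\mathcal D$ of (2), and let $q_{ij}=\omega_i(\bar s)/\omega_j(\bar s)$. Call the pair $(i,j)$ *drifting* if $q_{ij}(\tau)$ is irrational for almost every $\tau$. Call it *resonant* if $q_{ij}$ is a constant rational number, whose reduced denominator we denote by $l_{ij}$. A drifting pair may cross infinitely many rational ratios. If $f$ and $\omega$ are analytic, every pair is of one of the two types.

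**Lemma 1.** *Let $h$ be smooth. The following hold uniformly for integrals over $[0,\tau]\subset[0,L]$.*

*(a) $\int h(\theta_i,s)\,d\tau=\int\langle h\rangle\,d\tau+O(\varepsilon)$ and $\int h(s)\,d\nu_j=\int h\,\omega_j\,d\tau+O(\varepsilon)$.*

*(b) Suppose that $\varepsilon\to0$ and $s\to\bar s$ uniformly. For a drifting pair,*

$$\int h(\theta_i,s)\,d\nu_j\to\int\omega_j\langle h\rangle\,d\tau .$$

*For a resonant pair with $\theta_i-q_{ij}\theta_j$ converging uniformly to a continuous function $\phi$, the same holds with $\langle h\rangle$ replaced by $l_{ij}^{-1}\sum_{k=1}^{l_{ij}}h(\phi+k/l_{ij},\bar s)$. Also, $r_j=\theta_j-n_j-\frac12$ is bounded and tends weakly to zero.*

*Proof.* (a) Choose $h_1$ periodic in $\theta$ with $\omega_i\partial_\theta h_1=h-\langle h\rangle$. By (5),

$$\varepsilon\,dh_1(\theta_i,s)=(h-\langle h\rangle)\,d\tau+O(\varepsilon)\,d\nu,$$

which gives the first claim. Equation (5) also gives $\nu_j([0,\tau])=\int_0^\tau\omega_j+O(\varepsilon)$. Since $s$ has bounded variation, integration by parts gives the second claim.

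(b) Discard the first $\varepsilon^{-1/2}$ units of fast time, after which $y=O(\varepsilon)$. Group the spikes of $j$ into consecutive blocks of a fixed size $k$. Within a block at slow time $\tau$, the phase $\theta_i$ advances by $q_{ij}(\tau)+o(1)$ per spike. The block mean of $h$ therefore differs from $\langle h\rangle$ by at most $o(1)$ plus

$$\sup_\theta\Big|\frac1k\sum_{n<k}h\big(\theta+nq_{ij}(\tau),\bar s(\tau)\big)-\langle h\rangle\Big| .$$

This function of $\tau$ is continuous and uniformly bounded. By Weyl's theorem it tends to zero as $k\to\infty$ wherever $q_{ij}$ is irrational. Letting $\varepsilon\to0$ and then $k\to\infty$, dominated convergence proves the drifting case.

For a resonant pair, $\theta_i=\phi+q_{ij}n_j+o(1)$ at the spikes of $j$, and blocks of size $l_{ij}$ give the stated average. Finally, between consecutive spikes $r_j$ rises linearly from $-\frac12$ to $\frac12$, up to $o(1)$. ∎

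Part (a) and Gronwall's inequality give the classical averaging estimate

$$\sup_{[0,L]}|s-\bar s|\le C\big(|s(0)-\bar s(0)|+\varepsilon\big).\tag{6}$$

### 3.3 The Phase Equations

Suppose that $s(0)-\bar s(0)=O(\varepsilon)$, and define

$$p_i=\theta_i-\frac1\varepsilon\int_0^\tau\omega_i(\bar s)\,d\tau,\qquad w=\frac{s-\bar s}{\varepsilon}+Br .\tag{7}$$

The term $Br$ removes the sawtooth from the synaptic variables. By (6), $w$ is bounded. Substituting $s=\bar s+\varepsilon(w-Br)$ into (1) and (5) gives

$$
\begin{aligned}
dp_i&=\nabla\omega_i\,(w-Br)\,d\tau+(a_if+\gamma_i)\,d\tau+\sum_ja_ib_j\,d\nu_j+O(\varepsilon+|y|)\,d\nu,\\
dw&=Df\,(w-Br)\,d\tau+B\,dp+O(\varepsilon)\,d\tau .
\end{aligned}
$$

Put $H_{ij}=0$ for drifting pairs. For resonant pairs, including $i=j$, put

$$H_{ij}(\phi)=\frac1{l_{ij}}\sum_{k=1}^{l_{ij}}\big(a_i(\phi+k/l_{ij},\bar s)-\langle a_i\rangle\big)b_j .\tag{8}$$

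Averaging term by term leads to the following system, whose coefficients are evaluated at $\bar s(\tau)$:

$$
\begin{aligned}
p_i'&=\nabla\omega_i\,w+\langle a_i\rangle\bar s'+\langle\gamma_i\rangle+\sum_j\omega_jH_{ij}(p_i-q_{ij}p_j),\\
w'&=Df\,w+Bp'.
\end{aligned}\tag{9}
$$

**Theorem 1.** *Suppose that every pair is drifting or resonant along $\bar s$. As $\varepsilon\to0$, the difference between the variables (7) and the solution of (9) with the same initial value tends to zero. The convergence is uniform on $[0,L]$ and over bounded sets of initial values.*

*Proof.* Take any sequence with $\varepsilon\to0$ and convergent initial values. The increments of $(p,w)$ over intervals of length $h$ are $O(h+\varepsilon)$, so a subsequence converges uniformly to a Lipschitz function. For resonant pairs, $\theta_i-q_{ij}\theta_j=p_i-q_{ij}p_j$. Lemma 1 therefore applies to every term and shows that the limit solves (9). Solutions of (9) are unique, which proves the claim. ∎

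### 3.4 Separation of Nearby Solutions

Consider two solutions $(x,s)$ and $(\tilde x,\tilde s)$ with $\tilde x$ close to $x$ and with close phase lifts. Then $m=\tilde n-n$ has entries in $\{0,\pm1\}$. We measure the separation by

$$v=\frac{\tilde s-s}{\varepsilon}-Bm,\qquad \Delta=|\tilde x-x|+|v| .$$

The correction $Bm$ makes $v$ continuous when one copy of a neuron fires slightly before the other. Let $\psi$ and $\zeta$ be the differences of the coordinates $\theta$ and $y$ between $(\tilde x,s+\varepsilon v)$ and $(x,s)$, and let $u=v+B\psi$. Then $\Delta$ is comparable to $|\psi|+|u|+|\zeta|$.

Advancing a spike of $j$ changes the input to neuron $i$ at one particular phase of $i$. The rate equation accounts only for the mean response $\nabla\omega_i$ to that change. The accumulated discrepancy along the first solution is

$$K_{ij}(\tau)=\int_0^\tau\big(g_i(\theta_i,s)-\nabla\omega_i(s)\big)b_j\,d\nu_j .\tag{10}$$

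When $K_{ij}$ is close to $\int_0^\tau c_{ij}$, the separation is governed by

$$
\psi_i'=\nabla\omega_i\,u+\sum_jc_{ij}\Big(\frac{\psi_j}{\omega_j}-\frac{\psi_i}{\omega_i}\Big),\qquad u'=Df\,u+B\psi' .\tag{11}
$$

Let $U(\tau)$ be the fundamental matrix of (11) along $\bar s$.

**Theorem 2.** *Fix $L$, $c_0$ and a compact subset of $\mathcal D$ containing $\bar s([0,L])$. There are $C,\delta_0>0$ such that the following holds for $\varepsilon\le\delta\le\delta_0$. Suppose that on $[0,L]$ a solution of (1) satisfies*

$$|s-\bar s|\le\delta,\qquad \Big|K_{ij}(\tau)-\int_0^\tau c_{ij}\Big|\le\delta,$$

*with measurable $|c_{ij}|\le c_0$. Then every second solution with $\Delta(0)\le\delta$ satisfies*

$$
\big|(\psi,u)(\tau)-U(\tau)(\psi,u)(0)\big|\le C\delta\,\Delta(0),\qquad |\zeta(\tau)|\le C\big(e^{-\kappa\tau/\varepsilon}+\varepsilon\big)\Delta(0).\tag{12}
$$

The proof is in Appendix B. Admissible functions $c_{ij}$ always exist, with error $O(\varepsilon)$: interpolate $K_{ij}$ linearly on a mesh of size $\varepsilon$. As $\varepsilon\to0$, Lemma 1 and (3) identify them:

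$$
c_{ij}=0\ \text{ for drifting pairs},\qquad c_{ij}=-\omega_i\omega_j\,\partial_\phi H_{ij}(p_i-q_{ij}p_j)\ \text{ for resonant pairs},\tag{13}
$$

the latter in the setting of Theorem 1. Thus (11) is the linearization of (9). If all distinct pairs drift, then $u'=DR(\bar s)u$, which is the linearized rate equation. Otherwise the Laplacian term in (11) enters the equation for $u$ at the same order.

## 4 Results

### 4.1 Existence and Stability of Phase-Locked Solutions (Fixed Mean)

Let $s^*\in\mathcal D$ be an equilibrium of (2), and evaluate all coefficients there. If the rates are commensurate, a *locked state* is a solution of (9) of the form $p=p^*+\Omega\tau\omega$, $w=w^*$. Along it, (11) has a constant matrix $\mathcal M$, and $\mathcal M(\omega,0)=0$.

**Theorem 3.** *The following hold for all sufficiently small $\varepsilon$.*

*(a) If all eigenvalues of $DR(s^*)$ have negative real part, then solutions starting near $s^*$ satisfy $\limsup_{t\to\infty}|s-s^*|=O(\varepsilon)$.*

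*(b) Suppose that $\omega_i/\omega_j$ is irrational for all $i\ne j$, and that $DR(s^*)$ has an eigenvalue with positive real part. Then there is $\eta>0$, independent of $\varepsilon$, such that Lebesgue-almost every solution starting in $\{|s-s^*|<\eta,\ |y|<\eta\}$ leaves this set.*

*(c) Suppose that all ratios $\omega_i/\omega_j$ are rational, and consider a locked state. If $0$ is a simple eigenvalue of $\mathcal M$ and the others have negative real part, then (1) has an orbitally asymptotically stable periodic solution with $s=s^*+O(\varepsilon)$. Its basin contains a neighborhood of the locked state, in the variables $(\theta,w,y)$, that is independent of $\varepsilon$. If $\mathcal M$ has an eigenvalue with positive real part, almost every solution starting in a small such neighborhood leaves it.*

*Proof.* Part (a) follows from (6), applied on consecutive intervals long enough for the rate flow to halve the distance to $s^*$.

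For the rest, use coordinates $X=(\theta^\circ,w^\circ,y^\circ)$, defined like $(\theta,w,y)$ but with $\Theta_i$ and $\Phi_i$ evaluated at $s^*$. They determine the state and are continuous in time. For nearby states, $\tilde X-X$ equals $(\psi,u,\zeta)$ up to a relative error $O(|s-s^*|+\varepsilon)$.

In (b), let $\mathcal M$ be the matrix of (11) with $c=0$, and let $O_\eta=\{|\varepsilon w^\circ|\le\eta,\ |y^\circ|\le\eta\}$. In (c), let $O_\eta$ be the set where $|y^\circ|\le\eta$ and $(\theta^\circ,w^\circ)$ lies within $\eta$ of the line $(p^*+\mathbb R\omega,w^*)$. Let $T$ be the solution map over slow time $L$, and put $\mathcal U=e^{L\mathcal M}\oplus0$.

We claim that for any $L,\delta>0$, if $\eta$ and $\varepsilon$ are small enough, then

$$|T\tilde X-TX-\mathcal U(\tilde X-X)|\le\delta|\tilde X-X|\qquad(X,\tilde X\in O_\eta).\tag{14}$$

Along any sequence of solutions with $\eta,\varepsilon\to0$, the hypotheses of Theorem 2 hold with errors tending to zero. This follows from (6), Lemma 1 and, in (c), Theorem 1. Hence (14) holds for $\tilde X$ close to $X$. Any two points of $O_\eta$ can be joined in $O_{C\eta}$ by a path of length at most $C|\tilde X-X|$, by interpolating linearly in a periodic trivialization of the tube. Summing along the path proves the claim.

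*Instability.* Let $\pi_+$ be the spectral projection for the eigenvalues of $\mathcal M$ with positive real part, extended by zero in $y^\circ$, and put $\pi_0=1-\pi_+$. For large $L$ there is $\Gamma\ge1$ such that $\mathcal U$ expands the range of $\pi_+$ by at least $4\Gamma$ and the range of $\pi_0$ by at most $\Gamma$. Take $\delta$ small. By (14), a difference $\xi=\tilde X-X$ in the cone $|\pi_0\xi|\le|\pi_+\xi|$ remains in the cone under $T$, and $|\pi_+\xi|$ at least doubles.

For two solutions that stay in $O_\eta$, however, $\pi_+\xi$ is bounded. In (b), this is because $w^\circ$ is bounded for fixed $\varepsilon$ and $\pi_+$ annihilates all pure phase shifts. In (c), it is because $\pi_+$ annihilates $(\omega,0,0)$. So no two distinct staying points differ by a vector in the cone.

The interior of the cone meets every tangent space of the state space in $O_\eta$. Indeed, $w^\circ$ is a free coordinate, and moving $x_i$ along $F_i(x_i,s^*)$ changes $y_i^\circ$ by only $O(\eta)$ times the change in $\theta_i^\circ$. The staying set therefore has no Lebesgue density point, and so it has measure zero.

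*Stability.* Choose $T_0>0$ with $T_0\omega\in\mathbb Z^N$. On the section $\theta_1^\circ=p_1^*$, let $\mathcal P$ be the map that follows the solution until $\theta_1^\circ$ has advanced by $T_0\omega_1$ and then subtracts $T_0\omega$ from $\theta^\circ$. Let $\Pi$ be the projection onto $\{\theta_1^\circ=0\}$ along $(\omega,0,0)$. Fix $L$ so large that $\|\Pi\,\mathcal U\|<\frac14$. Then adjust $L$ by $O(\varepsilon)$ so that $L/\varepsilon+\Omega L=kT_0$ for an integer $k$.

Put $X^*=(p^*,w^*,0)$. Theorem 1 gives $\mathcal P^kX^*=X^*+o(1)$. For $X$ in the $\eta$-ball about $X^*$ in the section, $\mathcal P^kX$ is obtained from $TX$ by flowing for a bounded fast time. During that time $dX/dt=(\omega,0,0)+O(\varepsilon)$, because $R(s^*)=0$ and both $s-s^*$ and $y$ are $O(\varepsilon)$.

Apply (14) at the time when one solution reaches the section, and then move the other solution to the section. This gives

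$$\mathcal P^k\tilde X-\mathcal P^kX=\Pi\,\mathcal U(\tilde X-X)+O(\delta+\varepsilon)|\tilde X-X| .$$

Thus $\mathcal P^k$ is a contraction of the ball into itself, with a unique fixed point $X_\varepsilon=X^*+o(1)$. The point $\mathcal PX_\varepsilon=X_\varepsilon+O(\varepsilon)$ is also fixed by $\mathcal P^k$, so it equals $X_\varepsilon$. Every solution starting sufficiently near the locked state meets the ball within a bounded fast time. ∎

### 4.2 Stabilizing an Unstable Rate Equilibrium

Irrationality cannot be dropped from Theorem 3(b). At a commensurate equilibrium, the rate equation leaves the coefficients $c_{ij}$ completely free.

**Theorem 4.** *Let $f(s)=-s$ and $B=\mathrm{Id}$. Let $\omega_1,\dots,\omega_N$ be any smooth positive functions on $\mathcal D$, and let $s^*=\omega(s^*)$ have commensurate components. Suppose that $s^*$ is not an eigenvector of $DR(s^*)$ with a nonnegative eigenvalue. Then there are smooth one-dimensional neurons, with frequencies exactly $\omega_i$ on $\mathcal D$, for which (1) has a stable periodic solution with $s=s^*+O(\varepsilon)$ for all small $\varepsilon$.*

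*If instead $s^*$ is an eigenvector with a positive eigenvalue, then every locked state is unstable, whatever the neurons.*

*Proof.* Write $J=D\omega(s^*)$, so that $DR(s^*)=J-\mathrm{Id}$. If $J\omega=\alpha\omega$, the plane on which $\psi$ and $u$ are both multiples of $\omega$ is invariant under (11) for every $c$. It carries the eigenvalue $\alpha-1$, which proves the last statement.

Under the first hypothesis, there is a vector $\ell$ with $\ell\cdot\omega=1$ and $\ell\cdot J\omega<1$. For a large number $k$, put $c_{ij}=k\,\omega_i\ell_j\omega_j$. Define row vectors $\hat a_i$ with entries

$$\hat a_{ij}(x)=-\frac{c_{ij}\sin(2\pi l_{ij}x)}{2\pi l_{ij}\,\omega_i\omega_j},\qquad x\in\mathbb R/\mathbb Z,$$

where the rates are evaluated at $s^*$. Let $\sigma(s)$ be smooth, equal to $s-s^*$ near $s^*$, and uniformly small. Set

$$F_i(x,s)=\frac{\omega_i(s)}{1+\partial_x\hat a_i(x)\,\sigma(s)},\qquad G_i=0,\qquad\Sigma_i=\{0\}.$$

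This neuron has phase $\Theta_i=x+\hat a_i(x)\sigma(s)$ and frequency $\omega_i(s)$. At $s^*$ we have $H_{ij}=\hat a_{ij}$. Hence $p=w=0$ is a locked state with the prescribed coefficients $c_{ij}$.

With $v=u-\psi$, system (11) becomes

$$\psi'=J(v+\psi)-k\big(\psi-(\ell\cdot\psi)\omega\big),\qquad v'=-(v+\psi).$$

The term containing $k$ is $-k$ times a projection of rank $N-1$. As $k\to\infty$, therefore, $N-1$ eigenvalues are $-k+o(k)$. Expanding the characteristic determinant to leading order in $k$ shows that the others converge to the eigenvalues of the compression to $\psi=\vartheta\omega$. This compression is

$$\vartheta'=\ell\cdot Ju,\qquad u'=-u+(\ell\cdot Ju)\,\omega .$$

Its eigenvalues are $0$, $\ell\cdot J\omega-1<0$, and $-1$ with multiplicity $N-1$. Since $0$ is an exact eigenvalue for every $k$, Theorem 3(c) applies once $k$ is large. ∎

### 4.3 Inhibitory Networks

The neurons in Theorem 4 were built for the purpose. The same effect occurs in standard networks, where homogeneity forces resonance. Consider identical neurons with a scalar input $I$:

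$$\frac{dx_i}{dt}=F\Big(x_i,\sum_jP_{ij}s_j\Big),\qquad f(s)=-s,\qquad B=\mathrm{Id}.$$

The matrix $P$ is nonnegative and irreducible, with unit row sums. Let $\omega(I)$ and $g(\theta,I)$ be the frequency and the input response of one neuron. Suppose that $I^*=\omega(I^*)$, and define

$$A=-\frac{d\omega}{dI}(I^*)>0,\qquad \rho=\frac{g(0,I^*)}{\langle g(\cdot,I^*)\rangle}.$$

Thus $A$ is the inhibitory gain, and $\rho$ is the sensitivity at the spike relative to its mean. Rescaling the input about $I^*$ changes $A$ but not $\rho$.

The uniform rate equilibrium has eigenvalues $-1-Az$, where $z$ ranges over the eigenvalues of $P$. It is unstable as soon as $A\operatorname{Re}z<-1$ for some $z$. This is the usual winner-take-all or pattern-forming instability.

**Theorem 5.** *If*

$$\rho<1\quad\text{and}\quad A^2(2\rho-1)\le1,$$

*then for every such $P$ and all sufficiently small $\varepsilon$, the network has a stable, exactly synchronous periodic solution with $s_i=I^*+O(\varepsilon)$. If $\rho>1$, or if $\rho<1$ and $A^2(2\rho-1)>1$, then the synchronous locked state is unstable for some $P$.*

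*In particular, among neurons with $\rho\neq1$, synchrony is stable for all networks and all gains exactly when $\rho\le\frac12$.*

*Proof.* For equal $p_i$ and equal $w_i$, system (9) reduces to $p'=-Aw+\text{const}$, $w'=-w+p'$. It has a locked state because $1+A\ne0$. There $c_{ij}=\omega A(1-\rho)P_{ij}$, so (11) reads

$$\psi'=-APu+A(1-\rho)(P-\mathrm{Id})\psi,\qquad u'=-u+\psi' .$$

Triangularize $P$. Each eigenvalue $z$ contributes the two roots of

$$(\lambda+1)\big(\lambda+A(1-\rho)\big)=zA(1-\rho-\rho\lambda).\tag{15}$$

The eigenvalue $z=1$ is simple and gives $\lambda=0$ and $\lambda=-1-A$. Every other eigenvalue has $|z|\le1$.

Suppose that $\rho<1$. In the closed right half-plane, (15) is equivalent to $z\,\Xi(\lambda)=1$, where

$$\Xi(\lambda)=\frac{A(1-\rho-\rho\lambda)}{(\lambda+1)(\lambda+A(1-\rho))}.$$

This function is holomorphic there, vanishes at infinity, and has $\Xi(0)=1$. At $\lambda=\mathrm i\beta$, the squared modulus of the denominator minus that of the numerator is

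$$\beta^2\big(1+\beta^2+A^2(1-2\rho)\big).$$

If $A^2(2\rho-1)\le1$, this is positive for $\beta\neq0$. By the maximum principle, $|\Xi|<1$ in the closed right half-plane except at $0$. So every $z\ne1$ gives two roots with negative real part, and Theorem 3(c) applies. The synchronous states form a closed invariant set that meets the basin, so they contain the periodic orbit.

If $A^2(2\rho-1)>1$, then $|\Xi(\mathrm i\beta)|>1$ for small $\beta\ne0$. Hence $|\Xi|=1$ somewhere in the open right half-plane. By the open mapping theorem, $\Xi$ takes the value $1/z$ there for some root of unity $z$. This $z$ is an eigenvalue of a directed ring, which is therefore unstable.

Finally, if $\rho>1$, take two mutually coupled neurons and $z=-1$. The monic quadratic (15) has constant term $2A(1-\rho)<0$, so it has a positive root. ∎

### 4.4 Stability of Synchrony (Slowly Varying Mean)

We now return to the question of [4], with no restriction on the amplitude of the mean field. A *population* is a set of $N_0\ge2$ neurons sharing the same $F$, $G$, $\Sigma$ and $b$. Define

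$$\lambda_\perp(s)=N_0\big(\nabla\omega(s)-g(0,s)\big)b .\tag{16}$$

Let $\Lambda\subset\mathcal D$ be a compact, asymptotically stable invariant set of (2), for example a limit cycle or a chaotic attractor. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest averages of $\lambda_\perp$ over invariant probability measures on $\Lambda$. On a limit cycle, both equal the time average.

**Theorem 6.** *Suppose that along every trajectory in $\Lambda$, the population drifts relative to every other neuron. For each $\alpha>0$ there are $C,\eta>0$ such that the following holds for all small $\varepsilon$. Let $s(0)$ be within $\eta$ of $\Lambda$. As long as the states of the population remain within $\eta$ of one another, any two members satisfy*

$$|x_i-x_j|(\tau)\le Ce^{(\lambda_++\alpha)\tau}|x_i-x_j|(0).$$

*If $|y_i-y_j|\le|\theta_i-\theta_j|$ initially, with close lifts, they also satisfy*

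$$|x_i-x_j|(\tau)\ge C^{-1}e^{(\lambda_--\alpha)\tau}|x_i-x_j|(0).$$

*Thus synchrony is exponentially attracting if $\lambda_+<0$, with a basin independent of $\varepsilon$, and unstable if $\lambda_->0$.*

*Proof.* Limits of long time averages are invariant measures. We may therefore fix $L$ so that every average of $\lambda_\perp$ over time $L$ in $\Lambda$ lies in $[\lambda_--\alpha/2,\lambda_++\alpha/2]$. By asymptotic stability and repeated use of (6), $s$ stays in any prescribed neighborhood of $\Lambda$ for all time, provided $\eta$ and $\varepsilon$ are small.

On each interval of length $L$, the hypotheses of Theorem 2 then hold for some trajectory $\bar s$ in $\Lambda$, with $\delta$ as small as we wish and with the following coefficients.

- Between the population and the other neurons, $c=0$. This follows from Lemma 1(b), and compactness of $\Lambda$ makes it uniform.
- Within the population, $c=\omega\,(g(0,\bar s)-\nabla\omega)b$. Indeed, spikes arrive at phase $O(\eta+|y|)$, and Lemma 1(a) applies.
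- For the remaining pairs, any admissible choice will do.

Compare the solution with the one obtained by exchanging neurons $i$ and $j$. Then $\psi_j=-\psi_i$, the other components of $\psi$ vanish, and $v=u=0$. System (11) preserves this form and reduces to $\psi_i'=\lambda_\perp(\bar s)\psi_i$.

By (12), for small $\delta$, each interval multiplies $\max(|\psi_i|,|\zeta_i|)$ by at most $e^{(\lambda_++\alpha)L}$. It also preserves the inequality $|\zeta_i|\le|\psi_i|$, and under that inequality it multiplies $|\psi_i|$ by at least $e^{(\lambda_--\alpha)L}$. Iterating, and using (12) at intermediate times, proves both bounds. ∎

If a neuron is insensitive to input at its spike, then $g(0,s)=0$ and (16) is determined by the rate functions and the synaptic increments alone.

### 4.5 Theta Neurons

The theta neuron [6] obeys

$$\frac{dx}{dt}=\pi\big(1-\cos x+(1+\cos x)I\big)$$

and spikes at $x=\pi$. For $I>0$ its frequency is $\sqrt I$, and its phase satisfies $\tan(x/2)=-\sqrt I\cot\pi\theta$. Differentiation gives

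$$a=\frac{\sin2\pi\theta}{2\pi\omega}\nabla\omega,\qquad g=(1-\cos2\pi\theta)\nabla\omega .$$

So $\rho=0$, and Theorem 5 applies at every gain. In the notation of [4], the excitatory and inhibitory populations have $\lambda_\perp=b^x/(2\mu^x\omega^x)$ and $\lambda_\perp=-c^y/(2\mu^y\omega^y)$. On every attractor covered by Theorem 6, inhibitory synchrony is therefore stable and excitatory synchrony is unstable.

The basins in Theorem 3(c) are only guaranteed to have width of order $\varepsilon$ in $s$. They can nevertheless capture every solution. Put $W(h)=1-\frac12\tanh2h$, and consider two theta neurons with $f(s)=-s$, $B=\mathrm{Id}$ and inputs

$$I_1=W\big(A(s_2-1)\big)^2+2\varepsilon\beta,\qquad I_2=W\big(A(s_1-1)\big)^2 .$$

On each slow interval $[k,k+1)$, choose $(A,\beta)$ independently and uniformly from the three *settings*

$$(\tfrac12,0),\qquad(\tfrac12,\beta_0),\qquad(5,0).$$

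The point $s^*=(1,1)$ is a rate equilibrium for every setting.

**Theorem 7.** *There are $\beta_0,c,C>0$ with the following properties.*

*(a) Every solution of the rate equation with $\bar s_1(0)\ne\bar s_2(0)$ almost surely has $\limsup_{\tau\to\infty}|\bar s_1-\bar s_2|\ge c$.*

*(b) For all small $\varepsilon$ and every initial state, the spiking network almost surely satisfies $|s-s^*|\le C\varepsilon$ for all sufficiently large times.*

*Proof.* (a) The difference $d=\bar s_1-\bar s_2$ satisfies a homogeneous linear equation, so it never vanishes. Suppose that eventually $|d|<c$. The mean $h=(\bar s_1+\bar s_2)/2-1$ obeys $h'=-h+W(Ah)-1+O(c)$, so eventually $h=O(c)$. Then $d'/d=-1+A+O(c)$. The time average of $A$ is almost surely $2$, so for small $c$ the difference grows without bound. This is a contradiction.

(b) Put $\phi=p_1-p_2$ modulo one, $w_\pm=w_1\pm w_2$, and $S(\phi)=\sin(2\pi\phi)/\pi$. At $s^*$, system (9) gives

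$$\phi'=A\big(w_--S(\phi)\big)+\beta,\qquad w_-'=-w_-+\phi',\qquad w_+'=-(1+A)w_++\beta .\tag{17}$$

The coordinates $\theta^\circ_i=(x_i-\pi)/2\pi$ and $w^\circ$ are the same for all three settings. By Theorem 1, over each unit interval the network moves $Y=(\phi,w_-,w_+)$ as (17) does, up to an error that is $o(1)$ on bounded sets.

*Trapping.* Put $\chi=\phi-w_-$. For $\beta=0$, the linearization at $Y=0$ is $\phi'=-A(\phi+\chi)$, $\chi'=\phi-\chi$. Each entry of $(\phi,-\chi,-\phi,\chi)$ thus relaxes toward the next entry, cyclically. The time-one matrix of this cyclic system is positive and stochastic, so it strictly reduces the spread $2\max(|\phi|,|\chi|)$.

Both values of $A$ therefore contract a small ball $\mathcal B$ in the norm $\max(|\phi|,|\chi|,|w_+|)$. For small $\beta_0$, all three settings map $\mathcal B$ into its interior. For small $\varepsilon$, so does the spiking network. Once $Y\in\mathcal B$ at an integer time, $s-s^*=O(\varepsilon)$ forever.

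*Reaching the trap in (17).* In the first setting, the function $V=\int_0^\phi S+\frac12w_-^2$ satisfies $V'=-\frac12S^2-\frac12w_-^2$. Every orbit therefore converges to $0$ or to the saddle $(\frac12,0,0)$. In the variables $(\phi,w_-)$, the saddle has matrix

$$\begin{pmatrix}1&1/2\\1&-1/2\end{pmatrix}.$$

Its positive eigenvalue $\lambda$ has left eigenvector $(1,\lambda-1)$, which is not orthogonal to the forcing direction $(1,1)$. For small $\beta_0$, one interval of the second setting thus moves the saddle to a nearby point off its local stable manifold. Under the first setting, that point leaves near the unstable manifold, where $V$ is below its saddle value, and so it converges to $0$.

By continuity, every point is carried into the interior of $\mathcal B$ by some finite sequence of settings. On a compact set, finitely many sequences suffice, with a uniform margin. For small $\varepsilon$ they also work for the spiking network.

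*Reaching the trap in (1).* Interspike intervals lie in $[\frac12,2]$, so $s$ eventually enters and remains in a fixed compact set. In the first setting the rate flow contracts the maximum norm, and (6) gives

$$|s(k+1)-s^*|_\infty\le e^{-1/2}|s(k)-s^*|_\infty+C\varepsilon .$$

Hence $O(\log(1/\varepsilon))$ such intervals bring $w$ into a fixed compact set. From every state, then, some sequence of $n=O(\log(1/\varepsilon))$ settings leads into $\mathcal B$. Each successive block of $n$ intervals produces capture with conditional probability at least $3^{-n}$, so capture is almost sure. ∎

The limits $\varepsilon\to0$ and $\tau\to\infty$ therefore fail to commute for every initial state with $s_1\neq s_2$.

## 5 Discussion

The separation of nearby solutions in a slowly coupled network is determined by the rate equation together with the coefficients $c_{ij}$. These coefficients vanish for drifting pairs, and then the rate equation gives the correct linearization. For resonant pairs they can reverse its predictions at arbitrarily small $\varepsilon$.

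The idea that slowly decaying synapses act as weak coupling comes from Ermentrout [2] and from Rubin, Rubin and Ermentrout [3]. At an equilibrium with equal rates, the functions (8) correspond to the interaction functions of Park and Ermentrout [4]. Treating the mean field as external amounts to replacing the second equation of (9) by $w'=DR\,w$. This omits the effect of the interaction and heterogeneity terms on $w$. The omission cancels in phase differences within an all-to-all population. In general it does not cancel between populations or in weighted networks.

Parameter-dependent phase coordinates were used for externally modulated, weakly perturbed oscillators by Kurebayashi, Shirasaka and Nakao [7] and by Park and Ermentrout [8]. The term $\langle a_i\rangle\bar s'$ in (9) is the geometric phase of Kepler and Kagan [9]. Here the modulation is generated by the spikes themselves.

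Bressloff and Coombes [10] found that integrate-and-fire networks agree with their rate models when the synapses are slow. Their alpha-function synapses also rise slowly. In our notation, a slow rise means that spikes increment an auxiliary variable, so that $\partial_sF_i\,b_j=0$. Then $K_{ij}\equiv0$, and the proof of Theorem 3(b) needs no irrationality assumption. A fast rise is thus necessary for the failure described here. Devalle, Roxin and Montbrió [11] showed that rate equations miss oscillations produced by spike synchrony. That discrepancy disappears for sufficiently slow synapses and constant input, whereas the one in Theorems 4, 5 and 7 persists.

Synchronization by inhibition is classical [12]. Gerstner, van Hemmen and Cowan [13] and Chow [14] proved locking criteria for spike-response models using nonnegative matrices. Timme and Wolf [15] proved stability on all strongly connected inhibitory networks of one-dimensional pulse-coupled oscillators with delay and equal total inputs. The trapping argument in Theorem 7 borrows this positivity idea. Theorem 5 treats neurons of any dimension, includes the range $0<\rho\le\frac12$ where that positivity is lost, and gives the sharp boundary. Its modal decomposition is the master stability method [16], which Nicola [17] evaluated numerically for conductance-based networks with faster synapses. The rate dynamics in Theorem 7 is modeled on on-off intermittency [18].

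Several restrictions remain. Our constants are not uniform in $N$, and no neuron may cross its firing onset. Theorem 3 does not classify equilibria with both rational and irrational rate ratios, although Theorems 1 and 2 apply to them. The borderline cases $\rho=1$ in Theorem 5 and a zero eigenvalue in Theorem 4 are not decided. Stable locked states tolerate a small mistuning of order $\varepsilon$ through $G_i$, by the implicit function theorem and Theorem 3(c), but we have not treated noise. It would be useful to know how long spike locking can hold a noisy network at an unstable rate equilibrium.

## Appendix A. Transverse Contraction

We drop the neuron index. For frozen $s$, the variable $y$ satisfies $dy/dt=\mathcal Y(\theta,y,s)$, where

$$\mathcal Y=F(\Phi+y,s)-F(\Phi,s)-\big(\Theta(\Phi+y,s)-\theta\big)\partial_\theta\Phi .$$

The last term vanishes on actual states and is included to damp the tangential direction. We have $\mathcal Y(\theta,0,s)=0$, and the linear part is $\mathcal A=D_xF-\partial_\theta\Phi\,Z^T$.

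Along the cycle, solutions of $dy/dt=\mathcal Ay$ satisfy $d(Z\cdot y)/dt=-Z\cdot y$. On $Z\cdot y=0$ they follow the stable Floquet dynamics. All multipliers therefore lie inside the unit circle. The usual Lyapunov integral gives a smooth positive definite matrix $Q(\theta,s)$ with

$$\omega\,\partial_\theta Q+\mathcal A^TQ+Q\mathcal A=-\mathrm{Id}.$$

In a thin tube, the norm $|y|_Q=(y^TQy)^{1/2}$ along (1) satisfies $d|y|_Q/dt\le-\kappa|y|_Q+C\varepsilon$ between spikes. It jumps by $O(\varepsilon)$ at each spike. Transversality bounds the number of spikes per unit time. This proves that the tube is forward invariant and gives (4).

## Appendix B. Proof of Theorem 2

Put $\hat s=s+\varepsilon v$, so that $\tilde s=\hat s+\varepsilon Bm$. Since $v$ is continuous, $\hat s$ has exactly the same jumps as $s$. Let $d$ be the maximum of $\Delta$ up to the current time, and put

$$E=(\varepsilon+|y|+d)\,d+|\zeta| .$$

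We work as long as $d$ is small. Step 2 shows that this covers $[0,L]$.

**Step 1: Difference equations.** Between spikes of the first solution, $d\hat s/dt=\varepsilon f(\tilde s)$ and

$$F_i(\tilde x_i,\tilde s)=F_i(\tilde x_i,\hat s)+\varepsilon\,\partial_sF_i\,Bm+O(\varepsilon^2|m|).$$

Differentiate the coordinates of $(\tilde x,\hat s)$ and of $(x,s)$, and subtract. With $e_i=a_if+\gamma_i$, and with coefficients evaluated at $(\theta_i,s)$, we obtain

$$
\begin{aligned}
\psi_i'&=\nabla\omega_i\,v+\psi_i\,\partial_\theta e_i+g_iBm+O\big(E+(\varepsilon+|y|+d)|m|\big),\\
v'&=Df\,(v+Bm)+O\big(E+\varepsilon|m|\big),\\
d\zeta_i/dt&=\big(\mathcal A_i+O(|y|+d)\big)\zeta_i+O\big((\varepsilon+|y|)d+\varepsilon|m|\big).
\end{aligned}
$$

The last line uses $\mathcal Y(\theta,0,s)=0$. At a spike of $j$ in the first solution, $\psi_i$ jumps by $\varepsilon\big(\psi_i\,\partial_\theta a_i\,b_j+O(E)\big)$, and $\zeta$ jumps by $O(\varepsilon d)$. Simultaneous spikes can be processed one after another.

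**Step 2: A priori bounds.** The mismatch $m_j$ is nonzero only in a window between corresponding spikes of the two solutions. In that window the two states are on opposite sides of $\Sigma_j$ and within $d$ of each other. By transversality, the window lasts $O(d)$ in fast time. Hence $\int|m|\,dt=O(d)$ over a unit of fast time, and $(\psi,v)$ varies by $O(\varepsilon d)$ over such a unit.

Let $r_0$ be the radius of the tube. The form $Q$ of Appendix A gives

$$\sup|\zeta|\le C|\zeta(0)|+C(r_0+\varepsilon)\,d .$$

For a thin tube it follows that $d\le C\big(\sup|(\psi,v)|+|\zeta(0)|\big)$. The discrete Gronwall inequality over $L/\varepsilon$ steps now gives $d\le C\Delta(0)$ on $[0,L]$. It also shows that the total variation of $(\psi,v)$ is $O(\Delta(0))$.

Inserting (4) into the equation for $\zeta$ proves the second estimate in (12), after decreasing $\kappa$. Consequently

$$\int_0^LE\,d\nu+\int_0^L(\varepsilon+|y|+d)|m|\,d\tau\le C\delta\,\Delta(0).$$

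**Step 3: Window lengths.** At a spike time $t_k$ of neuron $j$ in the first solution,

$$\tilde x_j-x_j=\psi_j\,\partial_\theta\Phi_j(0,s)+O(E).$$

During the corresponding window,

$$d\tilde x_j/dt=\omega_j\,\partial_\theta\Phi_j(0,s)+O(\varepsilon+|y|+d).$$

Taking components normal to $\Sigma_j$ gives

$$\int_{\text{window}}m_j\,dt=t_k-\tilde t_k=\frac{\psi_j}{\omega_j}+O(E).$$

The coefficients $g_i$ and $Df$ change by $O(d+\varepsilon)$ across the window. Windows cut off by an endpoint of $[0,\tau]$ contribute $O(\varepsilon d)$ to the slow-time integrals. We may therefore replace $m_j\,d\tau$ by $(\psi_j/\omega_j)\,d\nu_j$, with total error $O(\delta\Delta(0))$.

**Step 4: Averaging the coefficients.** By (3) and (10), $\partial_\theta a_i\,b_j\,d\nu_j=-dK_{ij}/\omega_i$. Up to an integrated error $O(\delta\Delta(0))$, we have therefore shown that

$$
\begin{aligned}
d\psi_i&=(\nabla\omega_i\,v+\psi_i\,\partial_\theta e_i)\,d\tau+\sum_j\nabla\omega_i\,b_j\frac{\psi_j}{\omega_j}\,d\nu_j+\sum_j\Big(\frac{\psi_j}{\omega_j}-\frac{\psi_i}{\omega_i}\Big)dK_{ij},\\
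dv&=Df\,v\,d\tau+\sum_jDf\,b_j\frac{\psi_j}{\omega_j}\,d\nu_j .
\end{aligned}
$$

Write this as $d\xi=d\mathcal N\,\xi$ with $\xi=(\psi,v)$ and $\mathcal N(0)=0$. Let $\overline{\mathcal N}(\tau)$ be the integral over $[0,\tau]$ of the coefficient matrix of (11), expressed in the variables $(\psi,v)$.

We have $\langle\partial_\theta e_i\rangle=0$, and $1/\omega_j(s)$ has bounded variation. Lemma 1(a) and the hypotheses therefore give $\sup|\mathcal N-\overline{\mathcal N}|\le C\delta$. Integration by parts and the variation bound of Step 2 yield

$$\xi(\tau)=\xi(0)+\int_0^\tau d\overline{\mathcal N}\,\xi+O(\delta\Delta(0)).$$

Gronwall's inequality gives the first estimate in (12). ∎

## References

1. B. Ermentrout, Reduction of conductance-based models with slow synapses to neural nets, *Neural Comput.* 6 (1994), 679.
2. B. Ermentrout, Dynamical consequences of fast-rising, slow-decaying synapses in neuronal networks, *Neural Comput.* 15 (2003), 2483.
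3. J. J. Rubin, J. E. Rubin and G. B. Ermentrout, Analysis of synchronization in a slowly changing environment: how slow coupling becomes fast weak coupling, *Phys. Rev. Lett.* 110 (2013), 204101.
4. Y. Park and G. B. Ermentrout, A multiple timescales approach to bridging spiking- and population-level dynamics, arXiv:1808.05148 (2018).
5. M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds*, Springer, 1977; J. Guckenheimer, Isochrons and phaseless sets, *J. Math. Biol.* 1 (1975), 259.
6. G. B. Ermentrout and N. Kopell, Parabolic bursting in an excitable system coupled with a slow oscillation, *SIAM J. Appl. Math.* 46 (1986), 233.
7. W. Kurebayashi, S. Shirasaka and H. Nakao, Phase reduction method for strongly perturbed limit cycle oscillators, *Phys. Rev. Lett.* 111 (2013), 214101.
8. Y. Park and B. Ermentrout, Weakly coupled oscillators in a slowly varying world, *J. Comput. Neurosci.* 40 (2016), 269.
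9. T. B. Kepler and M. L. Kagan, Geometric phase shifts under adiabatic parameter changes in classical dissipative systems, *Phys. Rev. Lett.* 66 (1991), 847.
10. P. C. Bressloff and S. Coombes, Dynamics of strongly coupled spiking neurons, *Neural Comput.* 12 (2000), 91.
11. F. Devalle, A. Roxin and E. Montbrió, Firing rate equations require a spike synchrony mechanism to correctly describe fast oscillations in inhibitory networks, arXiv:1705.09205 (2017).
12. C. van Vreeswijk, L. F. Abbott and G. B. Ermentrout, When inhibition not excitation synchronizes neural firing, *J. Comput. Neurosci.* 1 (1994), 313.
13. W. Gerstner, J. L. van Hemmen and J. D. Cowan, What matters in neuronal locking?, *Neural Comput.* 8 (1996), 1653.
14. C. C. Chow, Phase-locking in weakly heterogeneous neuronal networks, *Physica D* 118 (1998), 343.
15. M. Timme and F. Wolf, The simplest problem in the collective dynamics of neural networks: is synchrony stable?, arXiv:0810.4472 (2008).
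16. L. M. Pecora and T. L. Carroll, Master stability functions for synchronized coupled systems, *Phys. Rev. Lett.* 80 (1998), 2109.
17. W. Nicola, Rapid changes in synchronizability in conductance-based neuronal networks with conductance-based coupling, arXiv:2309.11586 (2023).
18. N. Platt, E. A. Spiegel and C. Tresser, On-off intermittency: a mechanism for bursting, *Phys. Rev. Lett.* 70 (1993), 279.
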